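# Net survival without comparability: identification and estimation from fluctuations of the life table

Claude

*Autonomous unpublished manuscript*

## Abstract

When causes of death are unavailable, net survival is estimated under three assumptions: the life table contains no deaths from the cancer, patients have the other-cause mortality of the cancer-free population (comparability), and the two causes of death are independent. Komukai, Hattori and Rachet proposed a correction for the first. We show that the other two can be replaced by a difference in regularity over calendar time.

Suppose that registration is complete and that the cancer-free death rate is continuously differentiable on no interval, as in a continuous-time Lee–Carter model. If the cancer hazard and the patients' relative risk of other-cause death are continuously differentiable, but otherwise unknown, then dates of death identify the joint distribution of the time and cause of death. In a model with time-constant frailties for other-cause death and smooth conditional distributions for the cancer events, they also identify net survival without independence. The baseline hazard, the frailty distributions and the dependence are all unspecified.

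We also construct an explicit estimator from unlinked death counts. With Lipschitz cancer hazard and relative risk, complete follow-up and Brownian fluctuations, it attains the minimax rate $N^{-1/4}$ in a population of size $N$. This holds for the crude probability of cancer death and, under independence, for net survival.

## 1 Introduction

Population-based cancer registries record when patients die much more reliably than why they die. Net survival is therefore estimated by subtracting an expected mortality, taken from a life table, from the observed mortality (Perme, Stare and Estève, 2012). The result is correct only if the expected mortality is that of the patients from other causes.

Komukai, Hattori and Rachet (2023) separated this requirement into two parts. First, the population behind the life table should contain neither cancer patients nor cancer deaths. Following Talbäck and Dickman (2011), they addressed this part, using the registry and incidence rates to correct the table. Second, patients and cancer-free persons should have the same other-cause mortality. They kept this comparability assumption, together with independence of the causes of death.

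Failure of comparability can matter much more than contamination of the table. The corrections of Komukai et al. changed net survival by 0.4 to 1.6 percentage points. Smith (2026) reviewed relative risks of other-cause death ranging from about 1 to more than 4, and calculated that a relative risk of 4 can shift five-year net survival by 12.5 points.

Existing remedies restrict the form of the hazards. Andersen and Væth (1989) combined excess and relative mortality in one model, with both functions shared by patients whose life-table rates differ. Cheuvart and Ryan (1991) and Touraine et al. (2020) multiplied the life-table rate by unknown constants in an excess hazard regression. Rubio et al. (2021) used a gamma frailty with a parametric excess hazard, and Botta et al. (2023) used a parametric cure model. Independence has been relaxed by specifying a copula and retaining comparability (Adatorwovor, Latouche and Fine, 2021; Laverny, Grafféo and Giorgi, 2025). Without further structure, dependence is not identified even when causes are recorded (Tsiatis, 1975). The classical positive results rely on continuously varying regressors (Heckman and Honoré, 1989; Abbring and van den Berg, 2003).

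In this paper, we use information that is discarded when a life table is aggregated by year. Mortality in the general population rises and falls with weather and epidemics. Cancer mortality appears to do so much less: in 19 countries, Marti-Soler et al. (2014) found little seasonality in cancer deaths, in contrast to other causes. The strength with which patients' deaths follow the life table should therefore measure their other-cause mortality. We turn this observation into three results for a complete registry.

1. If the cancer hazard and the relative risk of other-cause death are smooth and the cancer-free death rate is nowhere smooth, the data identify everything that error-free causes of death would identify. The condition on the death rate is essentially necessary (Theorem 1).
2. Under the same condition on the death rate, in a smooth nonparametric model with time-constant frailties, the joint distribution of the two potential times of death is identified. Thus net survival is identified without comparability or independence, and without covariates or a cure assumption (Theorem 2).
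3. Under Lipschitz bounds and quantitative conditions on the fluctuations, a weighted Nelson–Aalen estimator attains the minimax rate for the cause-specific quantities. Both the presence of patients in the life table and its sampling error are accounted for (Theorem 3).

The principle that a rough exposure can be separated from a smoother confounder is known in environmental and spatial statistics (Dominici, McDermott and Hastie, 2004; Paciorek, 2010; Datta and Stein, 2025). Theorem 1 is an elementary application of it. Its repeated use in Theorem 2 is modelled on the Norris lemma and its pathwise versions (Norris, 1986; Friz and Shekhar, 2013). The block length in Theorem 3 is the one used to estimate volatility from noisy observations (Gloter and Jacod, 2001). To our knowledge, Theorems 2 and 3 are new.

Section 2 introduces the notation and the conventional assumptions, and Section 3 removes the patients from the life table. Section 4 states our assumptions and results. Section 5 illustrates them, and Section 6 discusses their limitations. The proofs are in the Appendix.

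## 2 Net survival and the conventional assumptions

### 2.1 Notation

Consider one stratum of the life table, such as a birth cohort of one sex. Calendar dates are denoted by $x$ and are scaled so that the study period is $[0,1]$. Everyone is alive and free of the cancer at date 0. If that date is later than birth, prevalent cases must be known and subtracted from the cohort.

A cancer-free person is diagnosed with hazard $\iota(x)$ and dies with hazard $\mu(x)$. We assume that $\iota$ is integrable and that $\mu$ is continuous and positive. The probability of being alive and cancer-free and the density of diagnoses are
$$
H(x)=\exp\Big[-\int_0^x\{\iota(u)+\mu(u)\}\,du\Big],\qquad g(x)=\iota(x)H(x).
$$

For a patient, let $D$ be the date of diagnosis. Let $Z_D$ be a covariate with finitely many values, such as stage and year of diagnosis. The potential times from diagnosis to death from the cancer and from other causes are $T_E$ and $T_P$, and $T_O=\min(T_E,T_P)$.

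Given $(D,Z_D)=(s,z)$, denote the survival and hazard functions of $T_O$ by $S_O(t|s,z)$ and $\lambda_O(t|s,z)$. Denote the cause-specific hazards by $\lambda_E^*(t|s,z)$ and $\lambda_P^*(t|s,z)$. An omitted argument is not conditioned on. The relative risk of other-cause death is defined as $\theta(t|s,z)=\lambda_P^*(t|s,z)/\mu(s+t)$, so that
$$
\lambda_O(t|s,z)=\lambda_E^*(t|s,z)+\theta(t|s,z)\,\mu(s+t).\tag{1}
$$

The estimands are the net survival, the crude probability of cancer death and the cumulative cause-specific hazard:
$$
S_E(t|z)=\Pr(T_E>t|z),\quad \pi_E(t|z)=\Pr(T_E\le t,\,T_E<T_P|z),\quad \Lambda_E^*(t|z)=\int_0^t\lambda_E^*(u|z)\,du.
$$
We consider them for groups $z$ of positive probability in which $D\le 1-t$, so that every patient can be followed for time $t$.

### 2.2 What the Pohar-Perme estimator assumes

The Pohar-Perme estimator subtracts the life-table hazard from (1). It estimates net survival if the life-table hazard equals $\mu$, if $\theta\equiv1$, and if

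**(A-1)** $T_E\perp T_P\mid Z_D$.

Under (A-1), $S_E(t|z)=\exp\{-\Lambda_E^*(t|z)\}$. The condition $\theta\equiv1$ is comparability, and corresponds to assumption (C-2) of Komukai et al. (2023). We never assume it, and we assume (A-1) only where stated.

## 3 Formulating the life table and removing the patients

We assume that every patient is registered and followed until death or date 1. Let $L(x)$ be the all-cause survival function in the life table. A living person is either cancer-free or a surviving patient, which gives the usual prevalence identity (Keiding, 1991):
$$
H(x)=L(x)-\int_0^x g(s)S_O(x-s|s)\,ds,\qquad \mu=-\frac{H'+g}{H}.\tag{2}
$$
Thus the life table, the incidence and the registry together determine $H$ and $\mu$. They also determine the distribution of a person's dates of diagnosis and death within $[0,1]$, jointly with $Z_D$. We call this distribution the *observed law*. It contains no cause of death. A quantity is *identified* in a class of models if it has the same value in all members with the same observed law.

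The subtraction in (2) is essential to what follows. The uncorrected life-table hazard is $m=-L'/L=\nu+\vartheta\mu$, where $\nu$ is the population death rate from the cancer and $\vartheta$ is the mean relative risk among the living. Hence (1) can also be written
$$
\lambda_O=(\lambda_E^*-\theta\nu/\vartheta)+(\theta/\vartheta)\,m.
$$
This decomposition fits exactly, but its first term is not the cancer hazard.

## 4 Identification and estimation without comparability

### 4.1 Fluctuations of the life table

Fix $\kappa\in(0,1/2]$. For an integer $j\ge1$, set
$$
h=2^{-j},\qquad b=2^{-\lfloor(1-\kappa)j\rfloor},\qquad K=b/h.
$$
Divide $[0,1]$ into long blocks $J$ of length $b$, and divide each of them into $K$ short blocks $I$ of length $h$. Let $e_I(x)$ equal $-1$ on the first half of $I$, $1$ on the second half and $0$ elsewhere. Put $\psi_I=e_I/h$, so that $\int\psi_I\mu$ measures the change of $\mu$ within $I$. Finally, let
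$$
O_\ell(x)=\sup\{|\mu(x')-\mu(x)|:x'\in[0,1],\ |x'-x|\le\ell\}.
$$

### 4.2 Assumptions

Each result uses only some of the following assumptions. The first group concerns the roughness of the life table.

**(R-1)** There is no open interval on which $\mu$ is continuously differentiable.

**(R-2)** For some $c>0$, all large $j$ and every long block $J$, $\;K^{-1}\sum_{I\subset J}(\int\psi_I\mu)^2\ge c\,h^{2\kappa}$.

**(R-3)** For some $C$ and all $\ell\in(0,1]$, $\;\int_0^1O_\ell(x)^6dx\le C\ell^{6\kappa}$.

Assumptions (R-2) and (R-3) say that changes over a time $h$ are, on average, at least and at most of order $h^\kappa$. Section 5 verifies all three for Brownian fluctuations.

The second group concerns smoothness in the time since diagnosis.

**(S-1)** For every $(s,z)$, $\lambda_E^*(\cdot|s,z)$ and $\theta(\cdot|s,z)$ are continuously differentiable on $(0,1-s)$.

**(S-2)** For the group $z$ and horizon $t$ of interest and every $s$, these two functions are bounded by $M$ and $M$-Lipschitz on $[0,t]$. Moreover, $\iota\le M$, $1/M\le\mu\le M$, and a cohort member enters the group with probability at least $1/M$.

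No smoothness in the date of diagnosis is required. In particular, prognosis may depend on the season of diagnosis.

The third group defines a frailty model.

**(F-1)** There is a continuous function $\beta>0$, with $B(x)=\int_0^x\beta$. Each person has a frailty $V_0>0$ and a potential date of diagnosis $\tilde D\in(0,\infty]$. Given both, the hazard of death while cancer-free is $V_0\beta(x)$.

**(F-2)** Each patient has a frailty $V_1>0$ such that
$$
\Pr(T_P>u\mid V_1,T_E,D=s,Z_D)=\exp[-V_1\{B(s+u)-B(s)\}],\qquad 0\le u\le1-s.
$$

**(F-3)** $\Pr(\tilde D>x|V_0=v)$ is $C^3$ in $x\in(0,1)$. For each $(s,z)$, $\Pr(T_E>t|V_1=v,s,z)$ is $C^2$ in $t\in(0,1-s)$. These derivatives are bounded by polynomials in $v$, locally uniformly in $x$ and $t$.

The function $\beta$ and all the distributions are unknown. Frail persons may be diagnosed earlier, and frail patients may die of their cancer sooner. The frailty may also change at diagnosis, for example because of treatment. The model of Rubio et al. (2021) takes $\beta=\mu$ and a gamma variable $V_1$ independent of $T_E$. Appendix B shows that (F-1)–(F-3) imply (S-1).

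### 4.3 Identification of the cause-specific hazards

**Theorem 1.**

*(a) Under (R-1), the functions $\lambda_E^*(\cdot|s,z)$ and $\theta(\cdot|s,z)$ are identified, for almost every $(s,z)$, among models satisfying (S-1). Hence so are the joint distribution of the time and cause of death within the study period, $\pi_E$ and $\Lambda_E^*$. If (A-1) is also assumed, $S_E$ is identified.*

*(b) Conversely, let a model satisfy (S-1), and let $\mu$ be continuously differentiable on an open interval $U$. Suppose that, with positive probability, a patient is diagnosed before $U$ and has positive cancer hazard throughout $U$. Then another model satisfying (S-1) has the same observed law and a different cancer hazard.*

*(c) Let $\mu$ be arbitrary. Consider two models with the same observed law in which $\lambda_E^*$ and $\theta$ are Lipschitz in $t$, with constants $C_E$ and $C_\theta$. For almost every $(s,z)$, their cancer hazards at time $t$ differ by at most*
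$$
2\mu(s+t)\inf_{u}\frac{\{C_E+C_\theta\,\mu(s+u)\}\,|t-u|}{|\mu(s+t)-\mu(s+u)|},\tag{3}
$$
*where the infimum is over $u\in(0,1-s)$ with $\mu(s+u)\ne\mu(s+t)$.*

By part (a), comparability becomes a property that can be checked from the observed law. Part (c) shows that the information does not disappear when $\mu$ is smooth. The ambiguity is small wherever the life table changes quickly relative to the cancer hazard and the relative risk.

### 4.4 Identification of net survival without independence

Theorem 1 recovers what causes of death would provide. In the frailty model the argument can be repeated, because the selection of survivors makes $\theta$ itself carry a trace of past fluctuations.

**Theorem 2.** *Under (R-1), the joint survival function*
$$
\Pr(T_E>t,\ T_P>u\mid D=s,Z_D=z),\qquad 0\le t,u<1-s,
$$
*is identified, for almost every $(s,z)$, among models satisfying (F-1)–(F-3). In particular, the net survivals $S_E(t|s,z)$ and $S_E(t|z)$ are identified.*

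Even the corrected life table does not give $\beta$, because the cancer-free population is itself selected by death and by diagnosis. The proof first uses the incidence to undo the selection by diagnosis. It then works on the scale of $H$, on which $\beta$ is not needed.

If the cancer-free population is homogeneous ($V_0\equiv1$, so that $\beta=\mu$), there is an explicit formula. When a function $\varphi$ satisfies $\varphi'(t)=p(t)-q(t)\mu(s+t)$ with $p,q\in C^1$, set $\mathcal D\varphi=q$. Under (R-1) this is unambiguous, and Appendix B shows that
$$
S_E(t|s,z)=\sum_{n=0}^\infty\frac1{n!}\Big\{\int_s^{s+t}\mu(x)\,dx\Big\}^n\,\mathcal D^nS_O(t|s,z).\tag{4}
$$
All terms are nonnegative, so every partial sum is a lower bound. If $V_1\equiv1$, then $\mathcal DS_O=S_O$, and (4) reduces to the ratio of observed to expected survival.

For estimation, we regard the cohort as a Poisson number of independent persons, with mean $N$, as is customary for vital statistics (Brillinger, 1986). Let $\mathcal K_M$ consist of the models satisfying (F-1) and (F-2) in which:

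- $V_0$, $V_1$ and $\beta$ take values in $[1/M,M]$;
- $|\beta(x)-\beta(x')|\le M|x-x'|^{1/M}$;
- the conditional survival functions in (F-3) have three derivatives bounded by $M$ on $[0,1]$, the third being $M$-Lipschitz.

**Corollary.** *For each $M$, there is an estimator of $S_E(t|z)$ that is consistent at every model in $\mathcal K_M$ satisfying (R-1).*

The estimator is a minimum distance estimator, defined in Appendix C. We claim no rate for it.

### 4.5 Estimation by scoring the dates of death

We now return to (1), without the frailty model. We replace the missing cause-of-death indicator by a score that depends only on the date of death.

Take $j=\lceil\frac12\log_2N\rceil$ in Section 4.1. In each half of each short block, subtract the number of deaths in the registry from the number in the life table. What remains is the number of cancer-free deaths, obtained without record linkage.

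Assign each cancer-free death independently and uniformly to one of three parts. For part $l$, let $n_J^{(l)}$ be the number of deaths in $J$. Let $\Delta_I^{(l)}$ be the number in the second half of $I$ minus the number in the first half. For $x\in I\subset J$, define
$$
\hat\omega(x)=1-e_I(x)\,\frac{n_J^{(3)}\,\Delta_I^{(1)}}{\sum_{I'\subset J}\Delta_{I'}^{(1)}\Delta_{I'}^{(2)}},\tag{5}
$$
with $\hat\omega(x)=1$ if the denominator vanishes. The score averages to about 1 over deaths with a smooth intensity, and to about 0 over deaths whose intensity follows $\mu$. Splitting the deaths prevents Poisson noise from inflating the denominator.

Let $Y(u)$ be the number of patients in group $z$ with $T_O\ge u$. Let $X_i=D_i+T_{O,i}$ be the date of death of patient $i$. Summing over the patients in the group with $T_{O,i}\le t$, set
$$
\hat\Lambda_E^*(t|z)=\sum_i\frac{\hat\omega(X_i)}{Y(T_{O,i})},\qquad
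\hat\pi_E(t|z)=\sum_i\frac{\hat\omega(X_i)}{Y(0)},\qquad
\hat S_E(t|z)=e^{-\hat\Lambda_E^*(t|z)}.\tag{6}
$$
These estimators use $\kappa$, but not $\mu$ or $M$.

**Theorem 3.** *Fix $0<t<1$, $\kappa\in(0,1/2]$ and $\mu$. Let $\mathcal P$ be the class of models with cancer-free death rate $\mu$ that satisfy (S-2), and put $r_N=N^{-(1-\kappa)/2}$. Let $\Psi$ be $\Lambda_E^*(t|z)$, $\pi_E(t|z)$ or $S_E(t|z)$. In the last case, restrict $\mathcal P$ to models satisfying (A-1).*

*(a) Under (R-2), the corresponding estimator $\hat\Psi$ in (6) satisfies*
$$
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{\mathcal P}\Pr(|\hat\Psi-\Psi|>Ar_N)=0.
$$

*(b) Under (R-3), if $M$ is sufficiently large, there is $c>0$ such that*
$$
\liminf_{N\to\infty}\inf_{\check\Psi}\sup_{\mathcal P}\Pr(|\check\Psi-\Psi|\ge cr_N)\ge\tfrac14 .
$$
*Here $\check\Psi$ may use $\mu$ and the individual histories of the whole cohort, without causes of death. The bound holds even if $\theta$ is known to be constant and (A-1) is assumed.*

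When both (R-2) and (R-3) hold, $r_N$ is therefore the minimax rate. An exact cancer-free life table would not improve it. Nor would the knowledge that the relative risk is a single unknown constant.

## 5 Illustration

In the model of Lee and Carter (1992), log mortality is driven by a random walk in calendar time. Its continuous-time version satisfies all our conditions on the life table.

**Proposition.** *Let $\mu(x)=q(x)\exp\{\sigma(x)W(x)\}$, where $W$ is a Brownian motion and $q,\sigma$ are positive Lipschitz functions on $[0,1]$, possibly depending on $W$. Almost surely, (R-1)–(R-3) hold with $\kappa=1/2$.*

The factor $q$ can contain the age trend, a drift and a seasonal cycle. Conditionally on almost every path, Theorems 1(a) and 2 apply, and the minimax rate in Theorem 3 is $N^{-1/4}$.

For a numerical example, take such a life table and $V_0\equiv1$. Consider patients diagnosed on one date, with $V_1$ gamma distributed with shape 2 and scale 1. Given $V_1$, let the cancer hazard be constant and accumulate to $0.25V_1$ by time $t$. Suppose that $\mu$ accumulates to $0.2$ over the same period. Both comparability and independence fail. The $n$th term of (4) is $(n+1)(0.2/1.45)^n/1.45^2$, which gives the following population values.

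| Quantity | Value |
|---|---|
| Overall survival (term $n=0$) | 0.476 |
| Pohar-Perme limit with the exact cancer-free life table | 0.581 |
| Series (4) through $n=1$ | 0.607 |
| Series (4) through $n=2$ | 0.634 |
| Series (4) through $n=3$ | 0.639 |
| Net survival | 0.640 |

In this example, removing the patients from the life table leaves an error of about six percentage points. The first three terms of (4) remove nine tenths of it.

## 6 Discussion

The conventional analysis assumes that the life table gives the level of the patients' other-cause mortality. We have shown that it can be enough for the table to give its short-term proportional changes. The level is then identified and, with time-constant frailties, so is the dependence between the causes.

This exchanges one substantive assumption for another. A part of the cancer hazard that follows the fluctuations of $\mu$ will be attributed to other causes, and seasonality in cancer mortality has been reported in some populations (Virág and Nyári, 2019). Conversely, an excess of other-cause mortality that ignores the fluctuations will be attributed to the cancer. Registries with reliable causes of death could be used to examine both possibilities.

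The method needs large populations and death counts on a fine calendar grid. Annual or smoothed life tables will not do. Condition (R-1) is an idealization, and (3) describes what remains without it. We have not studied finite-sample performance or constructed confidence intervals.

The efficient use of Theorem 2 also remains open. It relies on repeated differentiation, and we expect estimation without (A-1) to be much slower than $r_N$. Some restriction on how frailty varies in time is necessary there. Otherwise an independent model with the deterministic relative risk $\theta$ would reproduce the data of any dependent model.

## Appendix

A bar denotes a second model with the same observed law. By (2), the two models share $H$, $g$ and $\mu$. For almost every $(s,z)$ they also share $S_O(\cdot|s,z)$ on $[0,1-s)$.

### A: Proof of Theorem 1

Fix such an $(s,z)$, and put $p=\lambda_E^*-\bar\lambda_E^*$ and $q=\theta-\bar\theta$. By (1) and continuity,
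$$
p(t)+q(t)\mu(s+t)=0,\qquad 0<t<1-s.\tag{7}
$$

(a) If $q(t_0)\ne0$, then $\mu(s+t)=-p(t)/q(t)$ is $C^1$ near $t_0$, contrary to (R-1). Hence $q=p=0$. The cause-specific hazards and the observed distribution of $(D,Z_D)$ determine the remaining quantities.

(b) Take a nonzero smooth function $\chi$ with compact support in $U$ and $0\le\chi\le1$. For the patients in the statement, set
$$
\bar\lambda_E^*(t)=\{1-\chi(s+t)\}\lambda_E^*(t),\qquad
\bar\theta(t)=\theta(t)+\frac{\chi(s+t)\lambda_E^*(t)}{\mu(s+t)}.
$$
Both functions are nonnegative and $C^1$. The hazard (1), and therefore the observed law, is unchanged.

(c) Subtracting (7) at $u$ from (7) at $t$ gives
$$
q(t)\{\mu(s+t)-\mu(s+u)\}=-\{p(t)-p(u)\}-\{q(t)-q(u)\}\mu(s+u).
$$
The right-hand side is at most $2\{C_E+C_\theta\mu(s+u)\}|t-u|$ in absolute value. Since $|p(t)|=|q(t)|\mu(s+t)$, the bound (3) follows. ∎

### B: Proof of Theorem 2 and of (4)

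Fix $(s,z)$ as above, with $0<s<1$. Define
$$
F(x,y)=E\{1(\tilde D>x)e^{-V_0y}\},\qquad G(t,y)=E\{1(T_E>t)e^{-V_1y}\mid s,z\}.
$$
With subscripts denoting partial derivatives, (F-1) and (F-2) give
$$
H(x)=F(x,B(x)),\qquad g(x)=-F_x(x,B(x)),\tag{8}
$$
$$
\Pr(T_E>t,T_P>u|s,z)=G(t,B(s+u)-B(s)).\tag{9}
$$

Call a function of two variables *regular* on an open set if it is real analytic in its second argument and its derivatives of every order $n\ge0$ in that argument are jointly $C^2$. For $y>0$, the factor $e^{-vy}$ dominates every polynomial in $v$. By (F-3) and dominated convergence, $F$, $F_x$ and $G$ are therefore regular for $y>0$.

In particular, $\lambda_E^*=-G_t/G$ and $\theta=(G_y/G)/(F_y/F)$ are $C^1$ in $t$. Here $G$ is evaluated at $(t,B(s+t)-B(s))$ and $F$ at $(s+t,B(s+t))$. This proves that (F-1)–(F-3) imply (S-1).

Since $V_0>0$ and $H>0$, we have $F_y<0$, and $F(x,\cdot)$ maps $(0,\infty)$ onto $(0,F(x,0))$. Its inverse $\Upsilon(x,\eta)$ is defined on
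$$
\Omega=\{(x,\eta):0<x<1,\ 0<\eta<F(x,0)\}.
$$
This set is open because $F(x,0)$ is continuous, and it contains the graph of $H$ over $(0,1)$ because $B(x)>0$. By the implicit function theorem, $\Upsilon$ is $C^2$ and is analytic in $\eta$. Repeated differentiation of $\Upsilon_\eta=1/F_y(x,\Upsilon)$ shows that $\Upsilon$ is regular. Substituting $\Upsilon$ for the second argument of a regular function gives a regular function.

**Lemma.** *Let $U\subset(0,1)$ be an open interval, and let $\eta^*$ be continuous on $U$ with $\eta^*>H$. Let $\Phi$ be regular on $\{x\in U,\ 0<\eta<\eta^*(x)\}$. If (R-1) holds and $\Phi(x,H(x))=0$ on $U$, then $\Phi\equiv0$.*

*Proof.* Suppose that $\Phi_\eta(x_0,H(x_0))\neq0$. Since $H$ is continuous, the implicit function theorem shows that $H$ is $C^2$ near $x_0$. Then $B(x)=\Upsilon(x,H(x))$ is $C^2$ there, and by (8) so is $g$. By (2), $\mu$ is $C^1$ near $x_0$, contrary to (R-1).

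Thus $\Phi_\eta$ also vanishes on the graph of $H$. It is again regular, so by induction every $\eta$-derivative of $\Phi$ vanishes on the graph. For each $x$, the analytic function $\Phi(x,\cdot)$ has zero Taylor series at $H(x)$, and hence vanishes on $(0,\eta^*(x))$. ∎

*Step 1: selection by diagnosis.* Put $\phi(x,\eta)=F_x(x,\Upsilon(x,\eta))$. By (8),
$$
\phi(x,H(x))=-g(x)=\bar\phi(x,H(x)).
$$
Apply the lemma to $\phi-\bar\phi$ with $\eta^*(x)=\min\{F(x,0),\bar F(x,0)\}$. It gives $\phi=\bar\phi$ on $\Omega\cap\bar\Omega$.

*Step 2: a common scale.* For $a\in(0,1)$, put
$$
\eta_a(x)=F(x,B(a)),\qquad \bar\eta_a(x)=\bar F(x,\bar B(a)).
$$
These functions solve $\eta'=\phi(x,\eta)$ and $\eta'=\bar\phi(x,\eta)$, respectively. The set on which they agree is closed in $(0,1)$. It contains $a$, where both equal $H(a)$.

The set is also open. A common point of the two graphs lies in $\Omega\cap\bar\Omega$, where the two differential equations coincide and have locally unique solutions. Hence $\eta_a=\bar\eta_a$ on $(0,1)$, for every $a$.

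*Step 3: the patients.* For $s<x<1$ and $0<\eta<\eta_s(x)$, we have $\Upsilon(x,\eta)>B(s)$. Therefore
$$
\Gamma(x,\eta)=G\big(x-s,\ \Upsilon(x,\eta)-B(s)\big)
$$
is regular on this set. By Step 2, $\bar\Gamma$ has the same domain. Also, $H(x)<\eta_s(x)$ for $x>s$, and (9) gives
$$
\Gamma(x,H(x))=S_O(x-s|s,z)=\bar\Gamma(x,H(x)).
$$
By the lemma, $\Gamma=\bar\Gamma$. For $0<t,u<1-s$, equation (9) reads
$$
\Pr(T_E>t,T_P>u|s,z)=\Gamma\big(s+t,\ \eta_{s+u}(s+t)\big).
$$
The right-hand side is the same in both models. The cases $t=0$ and $u=0$ follow by right continuity. Since $T_P>0$ almost surely, $u=0$ gives $S_E(t|s,z)$, and averaging over $D$ gives $S_E(t|z)$. ∎

*Proof of (4).* The argument following (7) shows that $\mathcal D$ is well defined. Write $B_t=\int_s^{s+t}\mu$ and
$$
\varphi_n(t)=(-\partial_y)^nG(t,B_t)=E\{1(T_E>t)V_1^ne^{-V_1B_t}|s,z\}.
$$
Then $\varphi_0=S_O$ and
$$
\varphi_n'(t)=(-\partial_y)^nG_t(t,B_t)-\varphi_{n+1}(t)\,\mu(s+t).
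$$
The first term and $\varphi_{n+1}$ are $C^1$, so $\mathcal D\varphi_n=\varphi_{n+1}$. By monotone convergence, $\sum_nB_t^n\varphi_n(t)/n!=\Pr(T_E>t|s,z)$. ∎

### C: Proof of the Corollary

The observed law is determined by $H(x)$ and the probabilities
$$
\Pr(\text{diagnosed},\ D\le s,\ Z_D=z',\ D+T_O>x),\qquad s\le x\le 1.\tag{10}
$$
Their empirical versions can be computed from the registry and the life-table counts. They converge uniformly, by the Glivenko–Cantelli theorem.

Choose a model in $\mathcal K_M$ whose supremum distance from these empirical functions is within $1/N$ of the infimum, and report its $S_E(t|z)$. The choice can be made measurably, from a countable set that is dense for this distance. The distance between the chosen and the true model tends to zero in probability. It therefore suffices to show that, along any sequence in $\mathcal K_M$ approaching the true model in this distance, $S_E(t|z)$ converges to its true value.

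Let $\mathcal C$ be the set of survival curves on $[0,1]$ that start at 1 and satisfy the derivative bounds of $\mathcal K_M$. It is convex and is compact in $C^3[0,1]$. Represent a model by $\beta$ and two measures:

- $\Pi_0$, the law of $(V_0,\Pr(\tilde D>\cdot\,|V_0))$;
- $\Pi_1$, the sub-probability law of $(D,Z_D,V_1,\Pr(T_E>\cdot\,|V_1,D,Z_D))$ on the event of diagnosis.

Both measures live on compact metric spaces. Thus every subsequence has a further subsequence along which $\beta$ converges uniformly and $\Pi_0,\Pi_1$ converge weakly.

Write $\gamma$ for the curve coordinate. We have
$$
H(x)=\int\gamma(x)e^{-vB(x)}d\Pi_0,\qquad g(x)=-\int\gamma'(x)e^{-vB(x)}d\Pi_0\le M,
$$
and both expressions pass to the limit. In particular, the $D$-marginal of the limiting $\Pi_1$ has the limiting $g$ as its density. Conditional means of $\mathcal C$-valued curves lie in $\mathcal C$. Taking these means given the other coordinates, the limit therefore defines a model in $\mathcal K_M$.

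The probability (10) is the $\Pi_1$-integral of
$$
1(D\le s,Z_D=z')\,\gamma(x-D)\,e^{-v\{B(x)-B(D)\}}.
$$
It also passes to the limit, because $D$ has no atoms. Hence the limiting model has the true observed law and, by Theorem 2, the true net survival. Finally,
$$
S_E(t|z)=\frac{\int1(Z_D=z)\gamma(t)\,d\Pi_1}{\Pi_1(Z_D=z)}
$$
converges to that value along the subsequence. ∎

### D: Proof of Theorem 3(a)

Throughout, $N$ is large. Constants implied by $\lesssim$ and $\asymp$, and all $O_p$ bounds, are uniform over $\mathcal P$. We have $h\asymp N^{-1/2}$, $b\asymp h^{1-\kappa}\asymp r_N$ and $K\asymp h^{-\kappa}$.

*Step 1: reduction to calendar time.* Let $g_z\le M$ be the density of diagnoses in group $z$, extended by zero. Put $y(u)=\int g_z(s)S_O(u|s,z)\,ds$. On $[0,t]$, $y$ is Lipschitz and bounded away from zero. Let $w(u)=1/y(u)$ if $\Psi=\Lambda_E^*$, and $w(u)=1/y(0)$ if $\Psi=\pi_E$. Define
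$$
P(x)=\int_{x-t}^xg_z(s)\,w(x-s)\,S_O(x-s|s,z)\,\lambda_E^*(x-s|s,z)\,ds,
$$
and define $Q(x)$ in the same way with $\theta$ in place of $\lambda_E^*$. Then $\Psi=\int_0^1P$.

The integrands are bounded and Lipschitz in $x$. The ranges of integration at $x$ and $x'$ differ by a set of measure at most $2|x-x'|$. Thus $P$ and $Q$ are bounded and Lipschitz. So is $R=Q/H$, because $H$ is Lipschitz and $H\ge e^{-2M}$.

Let $f=H\mu$ be the density of cancer-free deaths. With the same sum as in (6), define
$$
\hat A(\varphi)=N^{-1}\sum_iw(T_{O,i})\varphi(X_i).
$$
For deterministic $\varphi$, equation (1) gives $E\hat A(\varphi)=\int\varphi\,(P+Rf)$.

*Step 2: the block statistics.* Put
$$
c_I=\int\psi_If,\qquad \hat c_I^{(l)}=\frac{3\Delta_I^{(l)}}{Nh},\qquad \hat a_I=\hat A(\psi_I),\qquad \hat f_J=\frac{3n_J^{(3)}}N,
$$
$$
\Sigma_J=\sum_{I\subset J}c_I^2,\qquad\hat\Sigma_J=\sum_{I\subset J}\hat c_I^{(1)}\hat c_I^{(2)}.
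$$
Each person dies at most once. The variables $\hat c_I^{(1)}$, $\hat c_I^{(2)}$, $\hat a_I$ and $\hat f_J$, over all blocks, therefore depend on disjoint parts of a Poisson process and are mutually independent.

We have $E\hat c_I^{(l)}=c_I$, $E\hat f_J=\int_Jf\lesssim b$ and $\operatorname{Var}\hat f_J\lesssim b/N$. By the formula for Poisson cumulants, $\hat c_I^{(l)}$ and $\hat a_I$ have variances $\lesssim(Nh)^{-1}\asymp h$. Their fourth central moments are $\lesssim(Nh)^{-2}+(Nh)^{-3}\lesssim h^2$.

Let $x_I$ be the left endpoint of $I$. Since $c_I=H(x_I)\int\psi_I\mu+O(h)$, assumption (R-2) gives $\Sigma_J\gtrsim Kh^{2\kappa}$. As $\kappa\le1/2$, it follows that
$$
Kh\lesssim\Sigma_J,\qquad h\lesssim b\Sigma_J,\qquad h(K\Sigma_J)^{1/2}\lesssim b\Sigma_J.\tag{11}
$$

*Step 3: the denominators.* The variables $\hat c_I^{(1)}\hat c_I^{(2)}-c_I^2$ are independent and centred. Their second moments are $\lesssim hc_I^2+h^2$, and their fourth moments are $\lesssim(hc_I^2+h^2)^2$. By (11),
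$$
E(\hat\Sigma_J/\Sigma_J-1)^4\lesssim(h\Sigma_J+Kh^2)^2/\Sigma_J^4\lesssim b^2.\tag{12}
$$
There are $1/b$ long blocks. The event $\mathcal E=\{\hat\Sigma_J\ge\Sigma_J/2\text{ for all }J\}$ thus has probability $1-O(b)$.

*Step 4: the ratios.* Let $R_J$ be the value of $R$ at the left endpoint of $J$. Put
$$
U_J=\sum_{I\subset J}\hat c_I^{(1)}\big(\hat a_I-R_J\hat c_I^{(2)}\big),\qquad
\zeta_J=\frac{U_J}{\max(\hat\Sigma_J,\Sigma_J/2)}.
$$
Since $\int\psi_I=0$ and $\int|\psi_I|=1$,
$$
E\hat a_I-R_Jc_I=\int\psi_IP+\int\psi_I\{R-R(x_I)\}f+\{R(x_I)-R_J\}c_I=O(h+b|c_I|).
$$
Independence, the Cauchy–Schwarz inequality and (11) now give
$$
|EU_J|\lesssim h(K\Sigma_J)^{1/2}+b\Sigma_J\lesssim b\Sigma_J,\qquad
\operatorname{Var}U_J\lesssim h\Sigma_J+Kh^2\lesssim b\Sigma_J^2.
$$
Moreover,
$$
|\zeta_J|\le2|U_J/\Sigma_J|,\qquad |\zeta_J-U_J/\Sigma_J|\le2\,|U_J/\Sigma_J|\,|\hat\Sigma_J/\Sigma_J-1|.
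$$
Using (12) and Cauchy–Schwarz again, we obtain
$$
|E\zeta_J|\lesssim b,\qquad E\zeta_J^2\lesssim b.\tag{13}
$$

*Step 5: summing over blocks.* On $\mathcal E$, definition (5) reads $\hat\omega=1-\hat f_J\hat c_I^{(1)}\psi_I/\hat\Sigma_J$ on $I\subset J$. Hence $\hat A(\hat\omega)=\hat A(1)-\sum_J\hat f_J(R_J+\zeta_J)$, and
$$
\hat A(\hat\omega)-\Psi=\{\hat A(1)-E\hat A(1)\}-\sum_JR_J(\hat f_J-E\hat f_J)+\sum_J\int_J(R-R_J)f-\sum_J\hat f_J\zeta_J .
$$
The first two terms are $O_p(N^{-1/2})$, and the third is $O(b)$. The last is a sum of $1/b$ independent variables. By (13) and the independence of $\hat f_J$ and $\zeta_J$, each has mean $O(b^2)$ and second moment $O(b^3)$. Thus $\hat A(\hat\omega)-\Psi=O_p(b)$.

*Step 6: the numbers at risk.* The estimator $\hat\Psi$ is $\hat A(\hat\omega)$ with $y$ replaced by $Y/N$ in $w$. The process $Y$ has independent increments in reversed time. Doob's inequality gives $\sup_{u\le t}|Y(u)/N-y(u)|=O_p(h)$, so the weights change by $O_p(h)$ uniformly.

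On $\mathcal E$, $|\hat\omega|$ is bounded by the function $\omega^+$ that equals $1+2\hat f_J|\hat c_I^{(1)}|/(h\Sigma_J)$ on $I\subset J$. This function is independent of the registry, and the patients' deaths have a bounded density. By (11),
$$
E\Big\{N^{-1}\sum_i\omega^+(X_i)\Big\}\lesssim E\int_0^1\omega^+\lesssim1+\sum_Jb\,\frac{\{K(\Sigma_J+Kh)\}^{1/2}}{\Sigma_J}\lesssim\frac bh.
$$
Hence $\hat\Psi-\hat A(\hat\omega)=O_p(b)$. This proves the result for $\Lambda_E^*$ and $\pi_E$. Under (A-1), the result for $S_E$ follows by exponentiation. ∎

### E: Proof of Theorem 3(b)

We first approximate $\mu$ by a Lipschitz function. With $h$ as in Section 4.5, let
$$
\mu_h(x)=\min_{x'\in[0,1]}\{\mu(x')+h^{\kappa-1}|x-x'|\}.
$$
This function is $h^{\kappa-1}$-Lipschitz, and $1/M\le\mu_h\le\mu$. Grouping the points $x'$ by their distance from $x$ gives
$$
\{\mu(x)-\mu_h(x)\}^2\le O_h(x)^2+\sum_{\ell}\{O_\ell(x)-h^{\kappa-1}\ell/2\}_+^2,
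$$
where $\ell$ runs over $2h,4h,\dots,1$. For $O\ge0$ and $a>0$ we have $(O-a)_+^2\le O^6/a^4$. By (R-3), Hölder's inequality and $6\kappa-4<0$,
$$
\int_0^1(\mu-\mu_h)^2\lesssim h^{2\kappa}+h^{4-4\kappa}\sum_\ell\ell^{6\kappa-4}\lesssim h^{2\kappa}.\tag{14}
$$

Take $\iota\equiv1$, and let group $z$ consist of the patients with $D\le1-t$. For a small $\varepsilon>0$, put $\delta=\varepsilon h^{1-\kappa}$. Consider the following two models, where $u$ is the time since diagnosis:
$$
\text{model 0: }\ \lambda_E^*=1,\ \ \theta=1;\qquad\quad
\text{model 1: }\ \lambda_E^*=1-\delta\mu_h(s+u),\ \ \theta=1+\delta.
$$
Both satisfy (S-2) when $M$ and $N$ are large.

Both can also be realized with (A-1), by the construction of Tsiatis (1975). Extend the hazards by positive constants beyond date 1. Given $Z_D$, draw $T_E$ and $T_P$ independently, with the cause-specific hazards of that group. Then draw $D$ from its conditional distribution given $Z_D$, $T_O$ and the cause. This preserves the joint law of these four variables.

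In the two models, the all-cause hazards of a patient at date $x$ are
$$
\lambda_0=1+\mu(x),\qquad \lambda_1=\lambda_0+\delta\{\mu(x)-\mu_h(x)\}\ge1.
$$
The models agree before diagnosis. We have
$$
\lambda_0\log(\lambda_0/\lambda_1)-\lambda_0+\lambda_1\le(\lambda_0-\lambda_1)^2/\lambda_1.
$$
By (14), the Kullback–Leibler divergence between the two Poisson samples is therefore at most
$$
N\delta^2\int_0^1(\mu-\mu_h)^2\lesssim N\varepsilon^2h^2\le\varepsilon^2 .
$$
For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$.

The cancer hazard of the group is 1 in model 0 and at most $1-\delta/M$ in model 1. Hence the values of $\Lambda_E^*(t|z)$ differ by at least $t\delta/M$, and those of $S_E(t|z)$ by at least $e^{-t}t\delta/M$. Overall survival is no larger in model 1, so $\pi_E(t|z)$ is at most $1-\delta/M$ times its positive value in model 0.

Each estimand therefore differs between the models by at least $2cr_N$, for some $c>0$. No estimate can be at distance less than $cr_N$ from both values. The two error probabilities thus sum to at least $1/2$. ∎

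### F: Proof of the Proposition

Integration by parts shows that $\int\psi_IW$ is the Wiener integral of the tent function of height $1/2$ on $I$. These variables are independent and normal, with mean 0 and variance $h/12$.

A long block contains $K\ge2^{j/2}$ short blocks. By the chi-squared tail bound, the mean of their squares is below $h/24$ with probability at most $e^{-cK}$. By a union bound and the Borel–Cantelli lemma, almost surely this happens in no long block once $j$ is large.

Lévy's modulus of continuity gives, uniformly in $I$,
$$
\int\psi_I\mu=\mu(x_I)\sigma(x_I)\int\psi_IW+O\{h\log(1/h)\}.
$$
Since $\mu\sigma$ is bounded away from zero on each path, (R-2) follows with $\kappa=1/2$.

If $\mu$ were $C^1$ on an interval, then for all large $j$ we would have $\int\psi_I\mu=O(h)$ throughout some long block. This contradicts (R-2), so (R-1) holds.

Finally, let $\ell=2^{-j}$, and let $\operatorname{osc}_IW$ be the oscillation of $W$ on a dyadic interval $I$ of length $\ell$. On each path,
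$$
\int_0^1O_\ell^6\lesssim\ell^6+\ell\sum_I(\operatorname{osc}_IW)^6.
$$
By Brownian scaling, the last term is $\ell^3$ times the average of $2^j$ independent copies of a fixed random variable with finite variance. Chebyshev's inequality and the Borel–Cantelli lemma show that these averages are almost surely bounded. This gives (R-3) for dyadic $\ell$, and monotonicity gives it for all $\ell$. ∎
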